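# The Exponential Cost of Oblivious Dimensionality Reduction for ℓ₁ Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Backurs, Lin, Mahabadi, Silwal and Tarnawski showed that a data-independent projection to $\tilde O(1/\alpha^2)$ dimensions preserves several Euclidean kernel density estimates up to expected error $\alpha$. They had no such result for the kernel $1/(1+\|x-y\|_1)$. We show that, for large input dimension, the analogous statement needs exponentially many dimensions.

For expected relative error $\alpha\to0$, the optimal target dimension is $(1/\alpha)^{(1+o(1))/\alpha}$ for linear maps and $2^{\Theta(1/\alpha)}$ for arbitrary maps. The lower bounds allow any norm on the target, provided that the kernel is the same function of distance there. For linear maps we also find the sharp exponent under additive error, both for this kernel and for the Laplacian kernel.

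The same methods show that oblivious $(1\pm\varepsilon)$ embeddings of $q$-dimensional subspaces of $\ell_1$ with failure probability $\delta$ have optimal dimension $2^{\Theta(q/(\varepsilon\delta))}$, for $\varepsilon,\delta\le 1/10$ and large input dimension. This closes a gap left by Wang and Woodruff and by Li, Woodruff and Yasuda.

## 1 Introduction

A random map drawn without looking at the data can be published at no cost in privacy. Backurs et al. (2024) used such *oblivious* maps to speed up private and non-private kernel density estimation (KDE). They project the dataset and the query, and then run an existing data structure in the smaller space. For the Gaussian and exponential kernels, $\tilde O(1/\alpha^2)$ dimensions give additive error $\alpha$. For $1/(1+\|x-y\|_2)$ and $1/(1+\|x-y\|_2^2)$, $O(1/\alpha^2)$ dimensions even give relative error $\alpha$.

Their fifth kernel, $1/(1+\|x-y\|_1)$, is the exception. They note that they have no dimensionality reduction for it, and their query time for it remains $\tilde O(d/\alpha^2)$.

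The classical impossibility theorems for $\ell_1$ do not explain this gap. They concern maps that preserve all distances in a point set, whereas KDE only requires each pair to be accurate on average. Used as black boxes, they are consistent with target dimension $\mathrm{poly}(1/\alpha)$. We determine how many dimensions are needed.

### 1.1 Our Results

**Definitions.** Throughout, $d,k\ge2$, and $Y=(\mathbb R^k,\|\cdot\|)$ is a normed space. An oblivious map is a random map $\varphi:\mathbb R^d\to Y$ whose law does not depend on the data. We consider the kernels $h(\|x-y\|_1)$ with the *smooth* profile $h(t)=1/(1+t)$ and the *Laplacian* profile $h(t)=e^{-t}$.

**Definition 1.1 (KDE Error).** For a finite dataset $X\subset\mathbb R^d$ and a query $y$, let
$$z=\frac1{|X|}\sum_{x\in X}h(\|x-y\|_1),\qquad \hat z=\frac1{|X|}\sum_{x\in X}h(\|\varphi(x)-\varphi(y)\|).$$
The map has *additive error* $\alpha$ if $\mathbb E|\hat z-z|\le\alpha$ for all $X,y$. It has *relative error* $\alpha$ if $\mathbb E|\hat z-z|\le\alpha z$ for all $X,y$.

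These are the two guarantees of Backurs et al. By the triangle inequality, it suffices to check them on one-point datasets.

**Definition 1.2 (Embeddings).** The *stretch* of a pair $x\ne y$ is $U=\|\varphi(x)-\varphi(y)\|/\|x-y\|_1$. The map is an *$(\varepsilon,\delta)$-embedding* if $\Pr[|U-1|>\varepsilon]\le\delta$ for every fixed pair. A linear map is a *$(q,\varepsilon,\delta)$-subspace embedding* if, for every fixed subspace of dimension at most $q$, with probability at least $1-\delta$ all its pairs satisfy $|U-1|\le\varepsilon$.

Here $\varepsilon$ and $\delta$ measure accuracy; they are not privacy parameters.

| Guarantee | Maps | Thm. | Optimal $\ln k$ | Prior bounds on $\ln k$ |
|---|---|---|---|---|
| Smooth, relative | linear | 4.3, 5.2 | $(1+o(1))\frac{\ln(1/\alpha)}{\alpha}$ | – |
| Smooth, additive | linear | 4.3, 5.2 | $(\frac14+o(1))\frac{\ln(1/\alpha)}{\alpha}$ | – |
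| Laplacian, additive | linear | 4.3, 5.2 | $(\frac1e+o(1))\frac{\ln(1/\alpha)}{\alpha}$ | – |
| Smooth, relative | arbitrary | 6.1, 7.2 | $\Theta(1/\alpha)$ | – |
| Subspaces | linear | 4.1, 5.1 | $\Theta(\frac q{\varepsilon\delta})$ | $\tilde O(\frac q{\varepsilon\delta})$, $\Omega(\sqrt q)$, $\Omega(\delta^{-1/2})$ |
| Pairs, $Y=\ell_1^k$ | arbitrary | 6.1, 7.1 | $\Theta(\frac{\log(1/\varepsilon)}\delta)$ | $\tilde O(\frac1{\varepsilon\delta})$, $\Omega(\log\frac1\delta)$ |

*Table 1: Bounds for large $d$ and small error parameters. All upper bounds use $Y=\ell_1^k$. Except in the last row, our lower bounds hold for every $Y$.*

**Discussion of Results.** Define $\kappa=1$ for the smooth kernel with relative error, $\kappa=1/4$ for the smooth kernel with additive error, and $\kappa=1/e$ for the Laplacian kernel with additive error. We call these the *three KDE guarantees*.

**Theorem 1.3** (Informal; see Theorems 4.3 and 5.2). *Let $\alpha\to0$ and $d\ge2^{1/\alpha^2}$. For each of the three KDE guarantees, the least target dimension of a linear oblivious map is $(1/\alpha)^{(\kappa+o(1))/\alpha}$. A scaled matrix of independent Cauchy variables attains it.*

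Nonlinear maps do better, but relative error still costs exponentially many dimensions.

**Theorem 1.4** (Informal; see Theorem 6.1 and Corollary 7.2). *For sufficiently small $\alpha$, the least target dimension of an oblivious map with relative error $\alpha$ for the smooth kernel satisfies $\log k=\Theta(\min\{\log d,1/\alpha\})$.*

Under additive error, in contrast, a nonlinear map needs only $O(\alpha^{-3})$ dimensions (Proposition 6.2). Our methods also settle the corresponding questions for distances.

**Theorem 1.5** (Informal; see Theorems 4.1, 5.1, 6.1 and 7.1). *Let $\varepsilon,\delta\le1/10$. The least dimension of a $(q,\varepsilon,\delta)$-subspace embedding satisfies*
$$\log k=\Theta(\min\{\log d,\ q/(\varepsilon\delta)\}).$$
*If $\delta$ is below a small absolute constant, the least dimension of a possibly nonlinear $(\varepsilon,\delta)$-embedding into $\ell_1^k$ satisfies*
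$$\log k=\Theta(\min\{\log d,\ \log(1/\varepsilon)/\delta\}).$$

Thus, at small constant $\delta$ and large $d$, the dimension needed for a single pair is exponential in $1/\varepsilon$ for linear maps and polynomial for nonlinear ones.

These are bounds on dimensionality reduction, not on query time. They do not restrict sketches decoded by a median, or reductions that change the profile $h$.

## 2 Technical Overview

**Linear Lower Bounds via Averaging Cauchy Vectors.** We apply the matrix to a vector of independent Cauchy variables and show that the norm of the image cannot be too concentrated. An average of independent Cauchy variables is again Cauchy, and so is an average of identical ones. We interpolate between these couplings: the copies share their small jumps and have independent large jumps. If the transition takes $L$ scales, the average behaves like a Cauchy variable that is *larger* by a factor $1+1/L$.

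In dimension $k$, the error in this statement is negligible once $L\approx\log k$. Since a norm is convex, the gain is possible only if the norm fluctuates. Suitable test functions turn this into tight bounds.

**Nonlinear Maps via Poisson Cuts.** We replace each entry of the Cauchy matrix by a random jump process. The law of the stretch then depends only on the distance between the two points. With jump sizes spaced by factors of $k$, a single size accounts for nearly the whole distance, except near a transition between sizes. A random shift makes transitions rare.

**Nonlinear Lower Bounds via Random Walks.** A walk on a large hypercube travels distance $N$ in $N$ steps. The sum of its truncated one-step displacements in $Y$ has norm only $O(\sqrt{kN})$. For $N\approx100k$, a constant fraction of the displacement is therefore lost over $O(\log k)$ scales. Each factor of two in scale loses at most an $O(\delta)$ fraction. In $\ell_1^k$, a stopping-time argument shows that even a factor of order $1/\varepsilon$ loses only $O(\delta)$.

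### 2.1 Outline of the Paper

Section 3 reviews earlier work. Sections 4 and 5 give upper and lower bounds for linear maps. Sections 6 and 7 do the same for arbitrary maps.

## 3 Related Work

The closest results concern oblivious subspace embeddings.

**Theorem 3.1** (Wang and Woodruff, 2019). *For constant $\varepsilon$, small constant $\delta$ and large $d$, a $(q,\varepsilon,\delta)$-subspace embedding into $\ell_1^k$ needs $k=2^{\Omega(\sqrt q)}$.*

**Theorem 3.2** (Li, Woodruff and Yasuda, 2021). *There is a $(q,\varepsilon,\delta)$-subspace embedding into $\ell_1^k$ with $k=\exp(\tilde O(q/(\varepsilon\delta)))$.*

Li et al. observe that Theorem 3.1 also gives $k=2^{\Omega(1/\sqrt\delta)}$. We know of no earlier lower bound exponential in $1/\varepsilon$.

Cauchy sketches are due to Indyk (2006), and Sohler and Woodruff (2011) used them for subspaces. The analysis of Wang and Woodruff needs doubly exponentially many Cauchy rows in $q$ for constant distortion, and Li et al. therefore designed a different sketch. We show that the Cauchy matrix itself is optimal. Two of our ingredients appear in Li et al.: Cauchy inputs as a hard distribution, and widely spaced scales with a random shift.

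**Other Works on Dimension Reduction in ℓ₁.** Some $n$-point subsets of $\ell_1$ need $n^{\Omega(1)}$ dimensions for a constant-distortion embedding into $\ell_1^k$ (Brinkman and Charikar, 2005; Lee and Naor, 2004; Regev, 2013). By a union bound, $(\varepsilon,\delta)$-embeddings into $\ell_1^k$ need $k=(1/\delta)^{\Omega(1)}$. Lee, Mendel and Naor (2005) treat linear maps of point sets into arbitrary norms.

Our random walk argument builds on Markov type (Ball, 1992). It uses the forward–backward martingale decomposition of Lyons and Zheng (1988), as applied by Naor, Peres, Schramm and Sheffield (2006).

**Kernel Sums.** Wagner (2026) and Mahabadi, Silwal and Wagner (2026) improved the Euclidean query times of Backurs et al. The latter paper reaches $\tilde O(d+1/\alpha^2)$. These results concern functions of the Euclidean distance.

## 4 Linear Dimensionality Reduction

We write $\xi,\xi_1,\xi_2,\dots$ for independent standard Cauchy variables. Recall that $\sum_ja_j\xi_j$ has the law of $\|a\|_1\xi$, and that
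$$\Pr[|\xi|>s]=\tfrac2\pi\arctan(1/s)\le\tfrac2{\pi s}.$$
Define
$$\mu_k=k\,\mathbb E\min\{|\xi|,k\}=\tfrac2\pi k(\ln k+O(1)),\qquad V_k=\frac1{\mu_k}\sum_{i=1}^k|\xi_i|,\qquad \omega(k)=\frac{\ln\ln k}{\ln k}.$$
The *Cauchy map* is $x\mapsto Gx/\mu_k\in\ell_1^k$, where $G$ has independent standard Cauchy entries. The stretch of every pair has the law of $V_k$.

**Theorem 4.1.** *For every $q\ge1$ and $\varepsilon>0$, the Cauchy map is a $(q,\varepsilon,\delta)$-subspace embedding with $\delta=195qk/(\varepsilon\mu_k)=O(q/(\varepsilon\log k))$.*

*Proof.* Put $T=\varepsilon\mu_k$. We may assume that $T\ge195qk$ and that the subspace has dimension exactly $q$.

By the theorem of Lewis (1978), the subspace is the column span of a $d\times q$ matrix $A$ whose nonzero rows satisfy $\sum_jA_jA_j^\top/\|A_j\|_2=I$. Taking traces gives $\sum_j\|A_j\|_2=q$. Also
$$\|a\|_2^2=\sum_j\langle A_j,a\rangle^2/\|A_j\|_2\le\|a\|_2\|Aa\|_1,$$
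so $\|a\|_2\le\|Aa\|_1$.

Let $R_1,\dots,R_k$ be the rows of $GA$, and let $g$ be a standard Gaussian vector in $\mathbb R^q$. Computing $\mathbb E\cos(\langle g,R_i\rangle/T)$ in the two possible orders gives
$$\mathbb E\big[1-e^{-\|R_i\|_2^2/(2T^2)}\big]=\mathbb E\big[1-e^{-\|Ag\|_1/T}\big]\le q/T.$$
Hence $\mathbb E\min\{\|R_i\|_2^2/T^2,1\}\le3q/T$. Let $\tilde R_i=R_i\mathbf 1[\|R_i\|_2\le T]$. Then
$$\Pr[\tilde R_i\ne R_i]\le3q/T,\qquad \mathbb E\|\tilde R_i\|_2^2\le3qT.$$

Let $F(a)=\sum_i|\langle\tilde R_i,a\rangle|$. If $\|Aa\|_1=1$, then $\langle R_i,a\rangle$ is standard Cauchy and $\|a\|_2\le1$. Therefore
$$0\le k\,\mathbb E\min\{|\xi|,T\}-\mathbb EF(a)\le3qk.$$
Moreover $0\le k\,\mathbb E\min\{|\xi|,T\}-\mu_k\le k\ln(T/k)\le T/2$. Together these give $|\mathbb EF(a)-\mu_k|\le T/2$.

Let $s_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor of two in $L_2$ norm, so
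$$\mathbb E\sup_{\|a\|_2\le1}|F(a)-\mathbb EF(a)|^2\le16\,\mathbb E\Big\|\sum_is_i\tilde R_i\Big\|_2^2\le48qkT.$$
The deviation thus exceeds $T/2$ somewhere with probability at most $192qk/T$. Some row is truncated with probability at most $3qk/T$. Outside these two events, $\big|\|GAa\|_1-\mu_k\big|\le\varepsilon\mu_k$ whenever $\|Aa\|_1=1$. ∎

### 4.1 Bounds for the Smooth and Laplacian Kernels

**Lemma 4.2.** *For fixed $\kappa\in(0,1]$ and $k\to\infty$,*
$$\mathbb E\min\{\kappa(V_k-1)_+,1\}\le(\kappa+o(1))\,\omega(k),\qquad \mathbb E(1/V_k-1)_+=O(1/\ln k).$$
*In particular, $\mathbb E\min\{|V_k-1|,1\}=O(\omega(k))$.*

*Proof.* Write $V_k=V'+V''$, where $V'=\mu_k^{-1}\sum_i\min\{|\xi_i|,k\}$. Then $\mathbb EV'=1$ and $\operatorname{Var}V'\le2k^2/\mu_k^2=O(1/\ln^2k)$. By subadditivity of truncation,
$$\mathbb E\min\{V'',1/\kappa\}\le\frac k{\mu_k}\int_k^{k+\mu_k/\kappa}\frac{2\,ds}{\pi s}=(1+o(1))\,\omega(k).$$
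The first bound follows, since $\mathbb E|V'-1|=O(1/\ln k)$.

For the second bound, we have
$$\mathbb E(1/V_k-1)_+\le2\,\mathbb E|V'-1|+\mathbb E[1/V';\,V'<1/2].$$
Let $H=k^{-1}\sum_i\min\{|\xi_i|,1\}$, so that $V'\ge kH/\mu_k$. The AM–GM inequality gives
$$(\mathbb EH^{-k/2})^{2/k}\le(\mathbb E\min\{|\xi|,1\}^{-1/2})^2=O(1).$$
By the inequalities of Hölder and Chebyshev,
$$\mathbb E[1/V';\,V'<1/2]\le O(\ln k)\Pr[V'<1/2]^{1-2/k}=O(1/\ln k).\qquad∎$$

**Theorem 4.3.** *For each of the three KDE guarantees, the Cauchy map has error at most $(\kappa+o(1))\omega(k)$. Hence, as $\alpha\to0$, dimension $k=(1/\alpha)^{(\kappa+o(1))/\alpha}$ suffices for error $\alpha$, for every $d$.*

*Proof.* Consider a pair at distance $t$ with stretch $V$. Its relative error for the smooth kernel is
$$\frac{t|V-1|}{1+tV}\le|1-1/V|.\tag{1}$$
For the additive guarantees, $\kappa=\sup_ss|h'(s)|$, so $|h(tV)-h(t)|\le\min\{\kappa|\ln V|,1\}$. In all three cases the error is at most $\min\{\kappa(V-1)_+,1\}+(1/V-1)_+$. Apply Lemma 4.2. ∎

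## 5 Lower Bounds for Linear Maps

We now show that neither a different random matrix nor a different target norm improves on these exponents.

**Theorem 5.1.** *Let $\varepsilon,\delta\in(0,1/10]$. Every $(q,\varepsilon,\delta)$-subspace embedding into any $k$-dimensional normed space satisfies $\log k=\Omega(\min\{\log d,q/(\varepsilon\delta)\})$.*

**Theorem 5.2.** *Suppose a linear oblivious map into a $k$-dimensional normed space meets one of the three KDE guarantees with error $\alpha\le1/2$. Then*
$$\log k=\Omega(\min\{\log d,\ \alpha^{-1}\log(1/\alpha)\}).$$
*If $\alpha\to0$ and $d\ge2^{1/\alpha^2}$, then $k\ge(1/\alpha)^{(\kappa-o(1))/\alpha}$.*

We use two classical facts.

- *John's theorem:* $Y$ carries a Euclidean norm $|\cdot|$ with $|u|\le\|u\|\le\sqrt k\,|u|$.
- *Lévy's inequality:* independent symmetric vectors $Z_j$ satisfy $\Pr[\max_j\|Z_j\|>s]\le2\Pr[\|\sum_jZ_j\|>s]$ (Ledoux and Talagrand, 1991, Proposition 2.3).

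### 5.1 Averaging Cauchy Vectors

In this subsection, $g_1,\dots,g_d\in Y$ are fixed and $U=\|\sum_j\xi_jg_j\|$.

**Lemma 5.3.** *Suppose $\Pr[U>2]\le1/4$. Let $r\ge2$ and $L\ge1$ be integers with $r^L\ge kL^4$, and put $\gamma=1/L$. There are jointly distributed variables $U_0,\dots,U_r$, each with the law of $U$, and $W\ge0$ such that*
$$(1+\gamma)U_0\le\frac{U_1+\dots+U_r}r+W,\qquad\mathbb E\min\{W,1\}\le5\gamma^2.$$

*Proof.* **Step 1: The column norms.** Discard the zero vectors $g_j$, and let $\sigma=\sum_j\|g_j\|$ and $p_j=\Pr[\|\xi_jg_j\|>2]$. Lévy's inequality gives $\prod_j(1-p_j)\ge1/2$. Hence $\sum_jp_j\le\ln2$ and every $p_j\le1/2$. The latter forces $\|g_j\|\le2$, and then $p_j=\frac2\pi\arctan(\|g_j\|/2)\ge\|g_j\|/4$. Thus $\sigma\le4$.

**Step 2: A one-dimensional coupling.** For bounded measurable $w\ge0$, let $I(w)$ be the symmetric infinitely divisible law with characteristic function
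$$\tau\mapsto\exp\Big(-\frac2\pi\int_0^\infty(1-\cos\tau s)\,\frac{w(s)}{s^2}\,ds\Big).$$
For constant $w$, this is the law of $w\xi$. Adding independent variables adds their weights. Dividing a variable by $r$ changes its weight from $w(s)$ to $w(rs)/r$.

Fix $S>0$ and set
$$w(s)=\gamma\cdot\#\{0\le\ell<L:\ s>Sr^{-\ell}\}.$$
Then $0\le w\le1$ and $w(rs)-w(s)=\gamma\,\mathbf 1[Sr^{-L}<s\le S]$.

Take independent $A\sim I(1-w)$ and $B_1,\dots,B_r\sim I(w)$. Each $\xi^{(i)}=A+B_i$ is standard Cauchy. Their average has weight
$$1-w(s)+w(rs)=1+\gamma\,\mathbf 1[Sr^{-L}<s\le S].$$
Take further independent variables $E^-\sim I(\gamma\mathbf 1_{(0,Sr^{-L}]})$ and $E^+\sim I(\gamma\mathbf 1_{(S,\infty)})$. Adding them makes the weight identically $1+\gamma$. So the equation
$$(1+\gamma)\xi^{(0)}=\frac1r\sum_{i=1}^r\xi^{(i)}+E^-+E^+$$
defines another standard Cauchy variable $\xi^{(0)}$.

The variable $E^+$ is compound Poisson, and $\Pr[E^+\neq0]\le\gamma/S$. The variable $E^-$ is centered, with variance at most $\gamma Sr^{-L}$.

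**Step 3: Combining the coordinates.** Apply Step 2 independently for each $j$, with $S_j=\sigma/(\gamma\|g_j\|)$. Set
$$U_i=\Big\|\sum_j\xi_j^{(i)}g_j\Big\|,\qquad W=\Big\|\sum_j(E_j^-+E_j^+)g_j\Big\|.$$
The first claim is the triangle inequality. Some $E_j^+$ is nonzero with probability at most $\sum_j\gamma/S_j=\gamma^2$. By John's theorem,
$$\mathbb E\Big\|\sum_jE_j^-g_j\Big\|^2\le k\sum_j\|g_j\|^2\gamma S_jr^{-L}=k\sigma^2r^{-L}\le16\gamma^4.$$
Hence $\mathbb E\min\{W,1\}\le\gamma^2+4\gamma^2$. ∎

We use the lemma through test functions. Let $\psi$ be bounded and nondecreasing, with $\psi(u+w)-\psi(u)\le\Lambda\min\{w,1\}$ for $w\ge0$. Writing $\bar U=\frac1r\sum_{i=1}^rU_i$, we obtain
$$\mathbb E\big[\psi((1+\gamma)U)-\psi(U)\big]\le\mathbb E\Big[\psi(\bar U)-\frac1r\sum_{i=1}^r\psi(U_i)\Big]+5\Lambda\gamma^2.\tag{2}$$
The integrand on the left is nonnegative. Below, $\operatorname{clip}_\rho(x)$ is the point of $[-\rho,\rho]$ nearest to $x$.

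**Lemma 5.4.** *If $\varepsilon\le1/2$ and $\Pr[|U-1|>\varepsilon]\le\delta\le1/4$, then $\log k=\Omega(1/(\varepsilon\delta))$.*

*Proof.* Take $r=2$, and let $L$ be the least integer with $L\ge1000$ and $2^L\ge kL^4$. Then $L=O(\log k)$.

We have $\Pr[W>\gamma/4]\le20\gamma<1/4$. So with positive probability, $W\le\gamma/4$ and all of $U_0,U_1,U_2$ lie in $[1-\varepsilon,1+\varepsilon]$. It follows that $(1+\gamma)(1-\varepsilon)\le1+\varepsilon+\gamma/4$, and hence $\gamma\le8\varepsilon$.

Now apply (2) with $\psi(u)=\operatorname{clip}_{13\varepsilon}(u-1)$ and $\Lambda=13$. If $|U-1|\le\varepsilon$, neither argument on the left is clipped, and the integrand equals $\gamma U\ge\gamma/2$. The integrand on the right vanishes if both $U_1$ and $U_2$ are within $\varepsilon$ of $1$, and it is always at most $26\varepsilon$. Therefore
$$\tfrac38\gamma\le52\varepsilon\delta+65\gamma^2.$$
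Since $\gamma\le1/1000$, we conclude that $1/L=O(\varepsilon\delta)$. ∎

The sharp constant needs many copies and a test function resembling $x\ln(1/|x|)$. The near-additivity of this function is familiar from Ribe (1979).

**Lemma 5.5.** *Fix $b\in(0,1)$. As $k\to\infty$, uniformly in $Y$, $d$ and the $g_j$,*
$$\mathbb E\min\{|U-1|,b\}\ge(1-o(1))\,\omega(k).$$

*Proof.* Call the left side $a$, and assume $a\le\omega(k)$, since otherwise we are done. In particular, Lemma 5.3 applies for large $k$. Fix $r\ge2$ and let $L\ge1$ be the least integer with $r^L\ge kL^4$. Then $\gamma=(1+o(1))\ln r/\ln k$. Set
$$\theta=\frac{(\ln\ln k)^2}{\ln k},\qquad\psi(u)=\int_\theta^{b/r}\operatorname{clip}_\rho(u-1)\,\frac{d\rho}\rho,\qquad\Lambda=\ln\frac b{r\theta}=(1-o(1))\ln\ln k.$$
This $\psi$ is nondecreasing and $\Lambda$-Lipschitz, and $|\psi|\le b/r$. So (2) applies.

*The left side of (2).* By Markov's inequality, $|U-1|\le\theta/2$ with probability at least $1-2a/\theta=1-o(1)$. On $[1-\theta,1+\theta]$ the function $\psi$ has slope $\Lambda$, and $\gamma=o(\theta)$. The left side is therefore at least $(1-o(1))\Lambda\gamma$.

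*The right side of (2).* Let $x_i=U_i-1$, let $\bar x$ be their average, and let $A=\frac1r\sum_i|x_i|$. Consider
$$D_\rho=\operatorname{clip}_\rho(\bar x)-\frac1r\sum_i\operatorname{clip}_\rho(x_i).$$

- For every $\rho$, we have $D_\rho\le2\rho$.
- For $\rho\ge A$, the average is not clipped, so $D_\rho=\frac1r\sum_i(x_i-\operatorname{clip}_\rho(x_i))\le A$.
- For $\rho\ge rA$, nothing is clipped, so $D_\rho=0$.

Integrating against $d\rho/\rho$ bounds the integrand on the right of (2) by $(2+\ln r)A$. We use this bound when all $|x_i|\le b$. The complementary event has probability at most $ra/b$, and there the integrand is at most $2b/r$. The expectation is thus at most $(4+\ln r)a$.

Since $5\Lambda\gamma^2=o(\Lambda\gamma)$, inequality (2) gives
$$a\ge(1-o(1))\frac{\ln r}{4+\ln r}\,\omega(k).$$
This holds for every fixed $r$, which proves the lemma. ∎

### 5.2 From Cauchy Vectors to Embeddings and Kernels

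Let $v=(\xi_1,\dots,\xi_d)/\mu_d$ be independent of the map. Its $\ell_1$ norm is $V_d$. For every fixed linear $\varphi$, the variable $\|\varphi(v)\|$ has the form studied above.

*Proof of Theorem 5.1.* First suppose $\log d\ge Cq/(\varepsilon\delta)$ for a large constant $C$. Theorem 4.1, applied to a line, gives $\Pr[|V_d-1|>\varepsilon]\le\delta/q$.

Take $q$ independent copies of $v$. With probability at least $1-2\delta$, all their images have norms within $3\varepsilon$ of $1$. Fix a realization of $\varphi$ for which this remains true, and let $p$ be its failure probability on one copy. Then $(1-p)^q\ge1-2\delta$, so $p\le2.5\delta/q\le1/4$. Lemma 5.4 gives $\log k=\Omega(q/(\varepsilon\delta))$.

For smaller $d$, decrease $q$ and increase $\varepsilon,\delta$ until $Cq/(\varepsilon\delta)$ lies between $\frac12\log d$ and $\log d$. This only weakens the guarantee. It is possible unless $d$ is bounded by an absolute constant, in which case the theorem is trivial. ∎

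*Proof of Theorem 5.2.* By linearity, rescaling a pair does not change its stretch $U$. For the additive guarantees, rescale to distance $1$ to get $\mathbb E|h(U)-h(1)|\le\alpha$. For the relative guarantee, let $t\to\infty$ on the left of (1). Monotone convergence gives $\mathbb E|1-1/U|\le\alpha$.

In each case the loss, as a function of $u$, is monotone on either side of $1$ and is asymptotic to $\kappa|u-1|$ near $1$. So for every $\kappa_1\in(0,\kappa)$ there is $b\in(0,1)$ such that every pair satisfies
$$\mathbb E\min\{|U-1|,b\}\le\alpha/\kappa_1.$$

Apply this to the pair $(v,0)$, for which $\|\varphi(v)\|=UV_d$. We have
$$\min\{|UV_d-1|,b\}\le\min\{|U-1|,b\}+2\min\{|V_d-1|,1\}.$$
Take expectations. Lemma 5.5, applied conditionally on $\varphi$, and Lemma 4.2 give
$$(1-o(1))\,\omega(k)\le\alpha/\kappa_1+O(\omega(d)).\tag{3}$$
We may enlarge $Y$, so $k$ may be assumed to exceed any fixed constant. With $\kappa_1=\kappa/2$, inequality (3) gives the first claim.

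For the second claim, suppose $k\le(1/\alpha)^{\kappa_2/\alpha}$ for a fixed $\kappa_2\in(0,\kappa)$. Enlarge $Y$ so that $k$ is the integer part of this bound. Then $\omega(k)=(1+o(1))\alpha/\kappa_2$, while $\omega(d)=o(\alpha)$. For $\kappa_1\in(\kappa_2,\kappa)$ and small $\alpha$, this contradicts (3). ∎

## 6 Nonlinear Dimensionality Reduction

---
**Algorithm 1:** An oblivious map into $\ell_1^{k+3}$, for $k\ge3$

1. Draw $u$ uniformly from $[0,1)$, and set $J_\ell=k^{u-\ell}$ for $\ell\in\mathbb Z$.
2. For $i\le k$ and $j\le d$, draw independent two-sided Lévy processes $Z_{ij}$ with $Z_{ij}(0)=0$. At level $\ell$, each makes jumps of size $J_\ell$ and random sign at rate $1/(kJ_\ell)$.
3. Set $\varphi(x)_i=\sum_jZ_{ij}(x_j)$ for $i\le k$.
4. Append the three coordinates of $Gx/k$, where $G$ is an independent $3\times d$ Cauchy matrix.

---

The processes are well defined, because the rates of the large jumps and the variances of the small jumps are both summable. The last three coordinates prevent extreme contraction.

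**Theorem 6.1.** *Algorithm 1 has relative error $O(1/\log k)$ for the smooth kernel. For every $\varepsilon\le1/2$, it is an $(\varepsilon,\delta)$-embedding with $\delta=O(\log(1/\varepsilon)/\log k)$.*

*Proof.* Fix a pair at distance $t$, and condition on $u$. Let $S(\lambda)$ denote a sum of $\mathrm{Poisson}(\lambda)$ independent random signs. Level $\ell$ contributes a variable
$$A_{i\ell}\sim\frac{S(\lambda_\ell)}{k\lambda_\ell},\qquad\lambda_\ell=\frac t{kJ_\ell},$$
to coordinate $i$ of $(\varphi(x)-\varphi(y))/t$. These variables are independent.

Shift the level indices so that $\lambda_\ell=Mk^{\ell-1}$ with $M\in(1,k]$. Over the choice of $u$, the variable $M$ has density $1/(M\ln k)$. The stretch has the law of
$$U=\sum_{i=1}^k\Big|\sum_\ell A_{i\ell}\Big|+\frac{|\xi_1|+|\xi_2|+|\xi_3|}k.$$

**Step 1: Level zero dominates.** We bound the contributions separately.

- All levels $\ell<0$ are empty, except with probability at most $k\sum_{\ell<0}\lambda_\ell\le2M/k$.
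- Since $\mathbb E|S(\lambda)|\le\sqrt\lambda$, the levels $\ell>0$ have total expected norm at most $\sum_{\ell>0}\lambda_\ell^{-1/2}\le3M^{-1/2}$.
- Since $\lambda e^{-\lambda}\le\mathbb E|S(\lambda)|\le\lambda$, the sum $\sum_i|A_{i0}|$ has mean in $[1-M/k,1]$. Its variance is at most $1/M$.
- The Cauchy term, truncated at $1$, has mean $O(\log k/k)=O(M^{-1/2})$.

Consequently,
$$\mathbb E\big[\min\{|U-1|,1\}\mid M\big]=O(\beta),\qquad\beta=M^{-1/2}+M/k.\tag{4}$$
Markov's inequality now proves the embedding claim:
$$\Pr[|U-1|>\varepsilon]\le\frac1{\ln k}\int_1^k\min\{1,O(\beta/\varepsilon)\}\,\frac{dM}M=O\Big(\frac{\log(1/\varepsilon)}{\log k}\Big).$$

**Step 2: A negative moment.** We show that $\mathbb E[U^{-2}\mid M]=O(1)$. Let $Q=\sum_\ell A_{1\ell}$. Given any one $A_{1\ell}$, symmetry of the remaining sum shows that $|Q|\ge|A_{1\ell}|$ with probability at least $1/2$.

At level zero, $|A_{10}|=1/M$ with probability at least $M/(ek)$. At level one, $\mathbb ES(M)^2=M$ and $\mathbb ES(M)^4\le4M^2$. The Paley–Zygmund inequality gives $|A_{11}|\ge1/(2k\sqrt M)$ with probability at least $1/8$. Hence, for $s\ge1$ and an absolute constant $c>0$,
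$$k\,\mathbb E[1-e^{-s|Q|}]\ge c\max\big\{\min\{M,s\},\ \min\{k,s/\sqrt M\}\big\}\ge c\min\{s^{2/3},k\}.$$
For the last inequality, use the first term if $M\ge s^{2/3}$ and the second otherwise.

The coordinates are independent, and $\mathbb Ee^{-s|\xi|/k}\le k/s$. Still conditionally on $M$, we get
$$\mathbb EU^{-2}=\int_0^\infty s\,\mathbb Ee^{-sU}ds\le1+\int_1^\infty se^{-cs^{2/3}}ds+e^{-ck}\int_{k^{3/2}}^\infty\frac{k^3}{s^2}\,ds=O(1).$$

**Step 3: Relative error.** By (1), the relative error is at most
$$|1-1/U|\le\min\{|U-1|,1\}\cdot\max\{1,1/U\}.$$
By Cauchy–Schwarz, (4) and Step 2, its conditional mean is $O(\sqrt\beta)$. Finally,
$$\mathbb E\sqrt\beta\le\frac1{\ln k}\int_1^k\big(M^{-1/4}+\sqrt{M/k}\big)\frac{dM}M\le\frac6{\ln k}.\qquad∎$$

### 6.1 An Alternate Map for Additive Error

Additive error only requires accuracy on a bounded range of distances. Nonlinear embeddings for bounded ranges are well known (Kushilevitz, Ostrovsky and Rabani, 2000; Bartal and Gottlieb, 2016). We include one to show that the additive cases of Theorem 5.2 need linearity.

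**Proposition 6.2.** *For both profiles and $\alpha\in(0,1)$, there is an oblivious map into $\ell_1^k$ with $k=\lceil\alpha^{-3}\rceil$ and additive error $O(\alpha)$.*

*Proof.* Run steps 2 and 3 of Algorithm 1 with the single jump size $J=\alpha^2$. For a pair at distance $t$, let $D$ be the new distance and let $\lambda=t/(kJ)\le\alpha t$.

Suppose $\lambda\le1$. Then $te^{-\lambda}\le\mathbb ED\le t$ and $\operatorname{Var}D\le Jt$, so $\mathbb E|D-t|\le\alpha(t^2+\sqrt t)$. Whenever $t\le1$ or $D\ge t/6$, both profiles satisfy $|h(D)-h(t)|=O(|D-t|/(1+t)^2)$. For $t>1$, Chebyshev's inequality gives $\Pr[D<t/6]=O(\alpha^2)$. The error is therefore $O(\alpha)$.

Suppose $\lambda>1$, so that $t>1/\alpha$. Each coordinate has an odd number of jumps with probability at least $0.4$. Hence $D\ge kJ/4\ge1/(4\alpha)$ except with probability $O(1/k)$, and then both kernel values are $O(\alpha)$. ∎

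## 7 Lower Bounds for Nonlinear Maps

**Theorem 7.1.** *There is an absolute constant $\delta_0>0$ with the following property. Let $\varepsilon\le1/10$ and $\delta\le\delta_0$, and let $\varphi$ be an $(\varepsilon,\delta)$-embedding of $\{0,1\}^d$ into $Y$.*

1. *For every $Y$, we have $\log k=\Omega(\min\{\log d,1/\delta\})$.*
2. *For $Y=\ell_1^k$, we have $\log k=\Omega(\min\{\log d,\log(1/\varepsilon)/\delta\})$.*

**Corollary 7.2.** *Let $\alpha\le\delta_0/21$. Every oblivious map into a $k$-dimensional normed space with relative error $\alpha$ for the smooth kernel satisfies $\log k=\Omega(\min\{\log d,1/\alpha\})$.*

*Proof.* At distance $t\ge1$, the relative error in (1) is at least $|U-1|/(1+U)$. This is at least $1/21$ when $|U-1|>1/10$. So the map is a $(1/10,21\alpha)$-embedding of the cube. ∎

To prove the theorem, let $(x_s)_{s\in\mathbb Z}$ be the stationary simple random walk on the cube, independent of $\varphi$. Call two points that are $t$ steps apart *accurate* if their images are at distance within $\varepsilon t$ of $t$. In $t$ steps, the walk repeats a coordinate with probability at most $t^2/d$. So, when $t^2\le\delta d$, such a pair is inaccurate with probability at most $2\delta$.

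Define the truncated displacement
$$T_t(x,y)=(\varphi(y)-\varphi(x))\,\mathbf 1\big[\|\varphi(y)-\varphi(x)\|\le2t\big]$$
and the loss between scales $t$ and $mt$,
$$\Delta(t,m)=\frac1{mt}\,\mathbb E\Big\|T_{mt}(x_0,x_{mt})-\sum_{i=1}^mT_t(x_{(i-1)t},x_{it})\Big\|.$$
The vector inside this norm always has length at most $4mt$.

**Lemma 7.3.** *Let $m\ge2$ and $L$ be integers such that $N=m^L\ge100k$ and $N^2\le\delta d$. If $\varepsilon,\delta\le1/10$, then $\sum_{\ell=0}^{L-1}\Delta(m^\ell,m)\ge1/3$.*

*Proof.* For $t$ dividing $N$, let $S_t=\sum_{i=1}^{N/t}T_t(x_{(i-1)t},x_{it})$. Accuracy at scale $N$ gives $\mathbb E\|S_N\|\ge(1-2\delta)(1-\varepsilon)N\ge2N/3$.

To bound $S_1$, condition on $\varphi$. Put $a_i=T_1(x_{i-1},x_i)$ and $b(x)=\mathbb E[a_1\mid x_0=x]$. Both have norm at most $2$. We have
$$2S_1=\sum_{i=1}^N\big(a_i-b(x_{i-1})\big)+\sum_{i=1}^N\big(a_i+b(x_i)\big)+b(x_0)-b(x_N).$$
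The first sum consists of martingale differences. The second consists of martingale differences in reverse time, because $T_1$ is antisymmetric and the walk is reversible. In John's Euclidean norm, each sum has second moment at most $4N$. Hence
$$\mathbb E\|S_1\|\le2\sqrt{kN}+2\le N/3.$$

By stationarity, $\mathbb E\|S_{mt}-S_t\|\le N\Delta(t,m)$. Summing over $t=1,m,\dots,m^{L-1}$ proves the lemma. ∎

For $m=2$, the vector defining $\Delta$ vanishes when the three pairs involved are accurate. So in every norm,
$$\Delta(t,2)\le24\delta\qquad\text{whenever }(2t)^2\le\delta d.\tag{5}$$

### 7.1 Improved Bounds for ℓ₁ Targets

In $\ell_1^k$, the same order of loss covers a much larger range of scales.

**Lemma 7.4.** *Let $Y=\ell_1^k$, $2\le m\le1/(28\varepsilon)$ and $(4mt)^2\le\delta d$. Then $\Delta(t,m)\le608\delta$.*

*Proof.* A *wall* is a pair $(c,s)$ consisting of a coordinate and a real threshold. Give the walls the product $\nu$ of counting measure and Lebesgue measure. For $a,b\in\mathbb R^k$, let
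$$[a|b]=\{(c,s):\ \min\{a_c,b_c\}\le s<\max\{a_c,b_c\}\}.$$
Then $\nu([a|b])=\|a-b\|_1$, and $[a|a']$ is the symmetric difference of $[b|a]$ and $[b|a']$. Define the *overlap*
$$\operatorname{ov}(b;a,a')=\nu([b|a]\cap[b|a'])=\tfrac12\big(\|a-b\|_1+\|b-a'\|_1-\|a-a'\|_1\big).$$

Set $\theta=4\varepsilon mt$. Suppose $a,b,a'$ are the images, in this order, of three fixed times on a stationary walk of length at most $4mt$. If all three pairs are accurate, the overlap is at most $\theta$. Therefore
$$\Pr[\operatorname{ov}(b;a,a')>\theta]\le6\delta.\tag{6}$$
Write $p_i=\varphi(x_{it})$ for $-m\le i\le2m$.

**Step 1: Open indices.** For $0\le j\le m$, run two independent continuations of the walk from time $jt$ to time $2mt$. Let $p',p''$ be the images of their endpoints. Call $j$ *open* if
$$\Pr[\operatorname{ov}(p_j;p',p'')>\theta\mid\varphi,x_{jt}]\le1/4.$$
This property depends only on $\varphi$ and $x_{jt}$. By reversibility, the two continuations together form a stationary walk of length at most $4mt$. By (6) and Markov's inequality, $j$ fails to be open with probability at most $24\delta$.

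Now condition on $\varphi$ and the walk up to time $jt$, and suppose $j$ is open. Let $B$ be any set of walls with $3\theta<\nu(B)<\infty$. Then
$$\Pr\big[\nu(B\cap[p_j|p_{2m}])\ge\tfrac23\nu(B)\big]\le1/2.\tag{7}$$
Indeed, two independent continuations that both satisfy this event have overlap at least $\nu(B)/3>\theta$.

**Step 2: Retraced indices.** Call $i\in\{0,\dots,m\}$ *retraced* if there is an open $j$ with $i<j\le m$ and $\operatorname{ov}(p_i;p_{-m},p_j)>3\theta$. The first such $j$ is a stopping time. At that time, apply (7) to
$$B=[p_i|p_{-m}]\cap[p_i|p_j].$$
With conditional probability at least $1/2$, a subset of $B$ of measure greater than $\theta$ lies outside $[p_j|p_{2m}]$. These walls belong to $[p_i|p_{2m}]$, so $\operatorname{ov}(p_i;p_{-m},p_{2m})>\theta$. By (6), $i$ is retraced with probability at most $12\delta$. The stopping time is what avoids a union bound over $j$.

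**Step 3: Good indices.** Call $i$ *good* if it is open, it is not retraced, and the pair $(x_{-mt},x_{it})$ is accurate. Each index is bad with probability at most $38\delta$. For all good $i<j$,
$$\begin{aligned}\|p_j-p_i\|_1&=2\operatorname{ov}(p_i;p_{-m},p_j)+\|p_j-p_{-m}\|_1-\|p_i-p_{-m}\|_1\\&\le6\theta+(j-i)t+4\varepsilon mt\\&\le2(j-i)t,\end{aligned}$$
where the last step uses $28\varepsilon m\le1$.

Suppose $0$ and $m$ are good. Then $T_{mt}(x_0,x_{mt})=p_m-p_0$, and we split this difference at the good indices. A piece between adjacent indices cancels the corresponding term $T_t$ exactly. A piece between consecutive good indices with $j-i\ge2$ contributes at most $4(j-i)t\le8(j-i-1)t$. The vector defining $\Delta$ thus has norm at most $8t$ times the number of bad indices.

If $0$ or $m$ is bad, we use the bound $4mt$. Altogether, $\Delta(t,m)\le8\cdot38\delta+4\cdot76\delta=608\delta$. ∎

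*Proof of Theorem 7.1.* For part 1, take $m=2$. For part 2, take $m=\max\{2,\lfloor1/(28\varepsilon)\rfloor\}$. It suffices to prove $\log k=\Omega(\min\{\log d,(\log m)/\delta\})$.

First suppose $d\ge m^{1/\delta}$. We may assume $k\le m^{1/(4\delta)}$. Let $N=m^L$ be the least power of $m$ that is at least $100k$. Then $N\le100km$, so $16N^2\le\delta d$ if $\delta_0$ is small enough. Lemma 7.3, combined with (5) or Lemma 7.4, gives $608\delta L\ge1/3$. Since $100k>m^{L-1}$ and $\delta_0$ is small, we get $\log k=\Omega((\log m)/\delta)$.

For smaller $d$, decrease $m$ and increase $\delta$ until $\sqrt d\le m^{1/\delta}\le d$, and apply the same argument. This is possible unless $d<2^{1/\delta_0}$, where the theorem is trivial. ∎

## 8 Conclusion

For large input dimension, the linear dimensionality reduction of Backurs et al. extends to the smooth and Laplacian $\ell_1$ kernels only with $(1/\alpha)^{\Theta(1/\alpha)}$ target dimensions. The Cauchy matrix has the best leading constant in the exponent. For the smooth kernel with relative error, nonlinearity saves exactly a logarithmic factor in the exponent.

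Two questions remain open here. We have not determined the optimal polynomial dimension for nonlinear maps with additive error, where we prove only the upper bound $O(\alpha^{-3})$. We also do not know whether the factor $\log(1/\varepsilon)$ in Theorem 7.1 is needed for every target norm.
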